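# SHARP MIXING THRESHOLDS FOR ORACLE EFFICIENCY IN GENERALIZED ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

We determine how much serial dependence is compatible with oracle efficiency in a generalized additive model. The dimension is fixed, the components have Lipschitz derivatives, the design density is continuous and positive, and the errors are martingale differences with bounded conditional moments. One spline-backfitted kernel estimator, tuned without reference to the mixing coefficients $\alpha(k)$, agrees with the local linear oracle to within $o_p(n^{-2/5})$ in three senses. For every stationary strongly mixing series, however slow the mixing, it agrees up to an additive constant outside a set of vanishing measure. If $\alpha(k)=O(k^{-a})$ with $a>1/4$, the agreement is uniform away from the boundary. If $a>2/3$, the constant can be dropped. Minimax lower bounds in the Gaussian model show that no estimator has the second property for $a\le 1/4$ or the third for $a\le 2/3$, and that ergodicity cannot replace strong mixing in the first.

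## 1. Introduction

The generalized additive model (GAM) of Hastie and Tibshirani (1990) relates a binary, count or continuous response $Y_i$ to predictors $\mathbf X_i=(X_{i1},\dots,X_{id})^{\rm T}\in\chi=[0,1]^d$ through

$$Y_i=b'\{m(\mathbf X_i)\}+e_i,\qquad m(\mathbf x)=c+\sum_{j=1}^d m_j(x_j).\tag{1.1}$$

Here $b'$ is a known inverse link and $e_i$ has conditional mean zero. The components are identified by

$$\mathrm E\,m_j(X_{ij})=0,\qquad 1\le j\le d.\tag{1.2}$$

We call the contrasts $m_1(x)-m_1(x')$ the *shape* of $m_1$. They do not depend on (1.2), and under the logistic link they are log odds ratios.

An estimator of $m_1$ is oracle efficient if it behaves like the univariate smoother that one would use if the other components were known. For independent data, Stone (1986) obtained the univariate rate. Oracle theorems are due to Linton (1997), Horowitz and Mammen (2004), Horowitz et al. (2006) and Yu et al. (2008), among others. Wahl (2014) and Gregory et al. (2021) allow rough or numerous nuisance components.

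For time series, Wang and Yang (2007) introduced spline-backfitted kernel (SBK) smoothing. Liu, Yang and Härdle (2013), the starting point of this paper, extended it to (1.1). Both assume geometric strong mixing, as do Liu et al. (2017). For the identity link, Mammen et al. (1999) allow polynomial rates that are at least summable. These conditions exclude, for instance, regime-switching predictors whose regime durations have infinite variance.

Other work shows that slow mixing need not reduce rates of convergence. See Delattre and Gaïffas (2011) and Ziemann and Tu (2022) for martingale errors, and Deb and Mukherjee (2024) for long-range $\beta$- and $\rho$-mixing. These results bound the error of a whole regression function. They do not say whether one component can be separated from the others without loss.

In this paper we answer that question for strongly mixing series with martingale difference errors. Under the assumptions of Section 2, the results are as follows.

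| Dependence | What agrees with the oracle to within $o_p(n^{-2/5})$ | Converse, for all estimators, in the Gaussian model |
|---|---|---|
| $\alpha(k)\to0$ | the shape, outside a set of vanishing measure (Theorem 2) | fails for an ergodic series (Theorem 6) |
| $\alpha(k)=O(k^{-a})$, $a>1/4$ | the shape, uniformly away from the boundary (Theorem 3) | fails at any prescribed pair of interior points if $a\le1/4$ (Theorem 4) |
| $\alpha(k)=O(k^{-a})$, $a>2/3$ | $m_1$ itself, uniformly away from the boundary (Theorem 3) | fails even in measure if $a\le2/3$ (Theorem 5) |

The positive results are uniform over classes of laws, and the converses are minimax statements. Future predictors may depend on past errors. Both critical exponents are below one, so oracle efficiency does not require summable mixing coefficients.

The usual proof inverts an empirical Gram matrix and applies Bernstein's inequality. Neither step is available without a mixing rate, because parts of the design may be empty or confounded. We instead separate the components by a truncation argument that uses only pairs of predictors (Lemma A.11), and then use weak compactness. The exponent $1/4$ comes from a bound on the product of the design fluctuation and the noise, which allows feedback between the two (Lemma A.5).

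Our setting differs from that of Liu, Yang and Härdle in three other respects. The pilot is a smoothing spline and the second step is local linear. The error moments are bounded conditionally on the past, and Theorem 3 uses moments of all orders. Finally, the distance to the oracle is $o_p(n^{-2/5})$, which suffices for efficiency but is weaker than the almost sure order $n^{-1/2}\log n$ that they state under geometric mixing.

Section 2 lists the assumptions. Sections 3 and 4 treat the oracle and the SBK estimator, and Section 5 gives confidence intervals. Section 6 presents the examples that establish sharpness. Proofs are in the Appendix.

## 2. Model assumptions

Let $d\ge2$ be fixed and let $\{(\mathbf X_i,e_i)\}_{i\in\mathbb Z}$ be strictly stationary. We observe $(\mathbf X_i,Y_i)$ for $1\le i\le n$. Write $P_n$ for the sample average and $Pg=\int gf$, where $f$ is the density of $\mathbf X_i$. This notation is also used for random $g$. Lebesgue measure is denoted by $\mathrm{Leb}$. The strong mixing coefficients are

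$$\alpha(k)=\sup|\Pr(A\cap B)-\Pr(A)\Pr(B)|,$$

the supremum being over $A\in\sigma\{(\mathbf X_i,e_i):i\le0\}$ and $B\in\sigma\{(\mathbf X_i,e_i):i\ge k\}$.

**(A1)** Each $m_j$ has a Lipschitz derivative, and $|c|+\sum_j(\|m_j\|_\infty+\|m_j''\|_\infty)\le C_m$.

**(A2)** $b\in C^3(\mathbb R)$ and $b''>0$.

**(A3)** With $\mathcal F_i=\sigma\{\mathbf X_s,s\le i;\ e_s,s<i\}$, one has $\mathrm E(e_i\mid\mathcal F_i)=0$ and $\mathrm E(|e_i|^r\mid\mathcal F_i)\le C_r$ for every integer $r\ge2$.

**(A4)** $0<c_f\le f\le C_f$ on $\chi$, and $f$ has modulus of continuity at most $\omega_f$, where $\omega_f(0+)=0$.

**(A5)** $\alpha(k)\le\bar\alpha(k)$ for a sequence $\bar\alpha(k)\downarrow0$.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A5) for a given $b$ and given bounds. When $\bar\alpha(k)=K_0k^{-a}$, we write $\mathcal P_a$ and (A5$_a$). Assumption (A3) holds if, given $\mathcal F_i$, the response is Bernoulli, Poisson, or Gaussian with constant variance, with mean $b'\{m(\mathbf X_i)\}$. Throughout, $w(\mathbf x)=b''\{m(\mathbf x)\}$.

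## 3. Oracle smoothers

Let $K_h(u)=K(u/h)/h$, where the kernel and the nonrandom bandwidth satisfy

**(A6)** $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$. Moreover $h=O(n^{-1/5})$ and $h^{-1}=O\{n^{1/5}(\log n)^{c_h}\}$ for some $c_h\ge0$.

For $x\in[h,1-h]$ put $k_x=K_h(X_1-x)$ and $\mathbf z_x=\{1,(X_1-x)/h\}^{\rm T}$. Given an offset function $g$ of $(x_2,\dots,x_d)$, the local linear quasi-likelihood (Fan et al., 1995) is

$$l(\boldsymbol\theta;x,g)=P_n\big[\{Y(\boldsymbol\theta^{\rm T}\mathbf z_x+g)-b(\boldsymbol\theta^{\rm T}\mathbf z_x+g)\}k_x\big],\qquad\boldsymbol\theta\in\mathbb R^2.\tag{3.1}$$

The oracle smoother $\tilde m_{{\rm K},1}(x)$ is the first coordinate of the maximizer when $g=m_{-1}=c+\sum_{j\ge2}m_j$. An estimator is set to zero if its defining maximizer does not exist uniquely. The linear term removes a design-dependent bias for which slow mixing gives only the bound $o_p(h)$.

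For limit distributions only, we add

**(A7)** $m_1\in C^2[0,1]$ and $\mathrm E(e_i^2\mid\mathcal F_i)=\phi\,w(\mathbf X_i)$ for a constant $\phi>0$.

With $f_1$ the density of $X_{i1}$, define

$$D_1(x)=f_1(x)\mathrm E\{w(\mathbf X)\mid X_1=x\},\quad \mathrm{bias}_1(x)=\tfrac12m_1''(x)\int u^2K(u)\,du,\quad v_1^2(x)=\frac{\phi\int K^2}{D_1(x)}.$$

**THEOREM 1.** *Fix a law and assume (A1)–(A7). Every subsequence of sample sizes has a further subsequence, and a set $\mathcal X\subset(0,1)$ of measure one, with the following property. At any finitely many distinct points $x\in\mathcal X$, the variables*

$$\sqrt{nh}\,\{\tilde m_{{\rm K},1}(x)-m_1(x)-\mathrm{bias}_1(x)h^2\}$$

*converge jointly in law to independent $N\{0,v_1^2(x)\}$ variables. Under (A5$_a$) with $a>1/4$, this holds along the whole sequence with $\mathcal X=(0,1)$.*

## 4. Spline-backfitted kernel estimators

Let $\mathcal M$ be the space of functions $g=g_0+\sum_jg_j(x_j)$ with each $g_j$ in the Sobolev space $W^{2,2}[0,1]$. Put $J(g,\bar g)=\sum_j\int g_j''\bar g_j''$ and $J^2(g)=J(g,g)$. The pilot estimator $\hat m$ maximizes

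$$\hat L(g)=P_n\{Yg-b(g)\}-\tfrac12H^4J^2(g),\qquad g\in\mathcal M,\tag{4.1}$$

where

**(A8)** $H$ is nonrandom and $H\asymp n^{-1/5}$.

Write $\hat m=\hat c+\sum_j\hat m_j$ with $P_n\hat m_j=0$. The estimator $\hat m_{{\rm SBK},1}(x)$ is the first coordinate of the maximizer of (3.1) with offset $\hat m_{-1}=\hat c+\sum_{j\ge2}\hat m_j$.

**THEOREM 2.** *Assume (A1)–(A6) and (A8). Let $\kappa_n$ be the smallest Lebesgue median of $\hat m_{{\rm SBK},1}-\tilde m_{{\rm K},1}$ on $[h,1-h]$. For every $\varepsilon>0$, uniformly over $\mathcal P$,*

$$\mathrm{Leb}\big\{x\in[h,1-h]:|\hat m_{{\rm SBK},1}(x)-\tilde m_{{\rm K},1}(x)-\kappa_n|>\varepsilon n^{-2/5}\big\}=o_p(1).$$

The proof uses only the case $r=2$ of (A3), and only the mixing of the predictors.

**THEOREM 3.** *Assume (A1)–(A4), (A5$_a$), (A6) and (A8). If $a>1/4$, then uniformly over $\mathcal P_a$,*

$$\sup_{x\in[h,1-h]}\Big|\hat m_{{\rm SBK},1}(x)-\tilde m_{{\rm K},1}(x)+n^{-1}\sum_{i=1}^nm_1(X_{i1})\Big|=o_p(n^{-2/5}).\tag{4.2}$$

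*If $a>2/3$, then uniformly over $\mathcal P_a$,*

$$\sup_{x\in[h,1-h]}|\hat m_{{\rm SBK},1}(x)-\tilde m_{{\rm K},1}(x)|=o_p(n^{-2/5}).\tag{4.3}$$

To state the resulting limit laws, put

$$Z_n(x)=\sqrt{nh}\,\{\hat m_{{\rm SBK},1}(x)-m_1(x)-\mathrm{bias}_1(x)h^2\},\qquad Z_n(x,x')=\frac{Z_n(x)-Z_n(x')}{\{v_1^2(x)+v_1^2(x')\}^{1/2}}.$$

**COROLLARY 1.** *Fix a law and assume (A1)–(A8).*

*(i) For each $t$, the measure of $\{(x,x')\in[h,1-h]^2:Z_n(x,x')\le t\}$ converges in probability to $\Pr\{N(0,1)\le t\}$.*

*(ii) Under (A5$_a$) with $a>1/4$, $Z_n(x,x')\to N(0,1)$ in law for all distinct $x,x'\in(0,1)$.*

*(iii) Under (A5$_a$) with $a>2/3$, $Z_n(x)\to N\{0,v_1^2(x)\}$ in law for all $x\in(0,1)$.*

The centering term in (4.2) also affects the constant $c$. Theorem 5 in the preprint version of Liu, Yang and Härdle (2013) asserts that their estimator of $c$ is within $o_p(n^{-1/2})$ of its oracle. That assertion does not hold as stated. For the identity link the two estimators are $P_nY$ and $P_n(Y-m+c)$. With independent data, $\sqrt n$ times their difference tends to $N\{0,\mathrm{Var}\,m(\mathbf X)\}$.

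## 5. Implementation

The pilot (4.1) is the ordinary cubic smoothing spline fit of a GAM, and it needs no undersmoothing. The second step is a weighted generalized linear fit with two parameters. Both steps use the whole sample. We do not analyze data-driven choices of $H$ and $h$.

For inference take $h=n^{-1/5}/\log n$, which makes the bias negligible, and set

$$\hat\phi=\frac{P_n\{Y-b'(\hat m)\}^2}{P_nb''(\hat m)},\qquad\hat v_1^2(x)=\frac{\hat\phi\int K^2}{P_n\{k_xb''(\hat m)\}}.$$

Under (A3) and (A7), $P_n(e^2-\phi w)=O_p(n^{-1/2})$. By Lemmas A.6 and A.9 and Slutsky's theorem, the proof of Corollary 1 therefore applies with $\hat v_1$ in place of $v_1$. With $z$ a normal quantile, this gives the intervals

$$\hat m_{{\rm SBK},1}(x)-\hat m_{{\rm SBK},1}(x')\pm z\,[\{\hat v_1^2(x)+\hat v_1^2(x')\}/(nh)]^{1/2}.$$

Under (A1)–(A8), with no mixing rate, the proportion of contrasts that they cover tends in probability to the nominal level. This is across-the-function coverage in the sense of Nychka (1988). When $a>1/4$, each interval is asymptotically valid on its own.

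## 6. Examples

In this section $b(\theta)=\theta^2/2$, and the errors are i.i.d. $N(0,1)$, independent of the predictors. We suppose that the bounds defining $\mathcal P_a$ admit these errors, that $c_f<1<C_f$, and that $\omega_f(t)\ge t$. The constants $C_m,K_0>0$ are arbitrary, and (A6) is in force.

### 6.1. Example 1: rare long episodes

Let $B_i$, $\mathbf U_i$ and $\mathbf V_i$ be three independent i.i.d. sequences, with $B_i$ Bernoulli$(1/n)$, $\mathbf U_i\sim\nu_0$ and $\mathbf V_i\sim\nu_1$. Fix an integer $L$. If $B_s=1$ for some $s\in(i-L,i]$, let $\mathbf X_i=\mathbf V_s$ for the largest such $s$. Otherwise let $\mathbf X_i=\mathbf U_i$. The predictors are thus independent, apart from rare episodes during which they are frozen. Suitable choices of $L,\nu_0,\nu_1$ give the next two theorems.

**THEOREM 4.** *Let $0<a\le1/4$ and let $x,x'\in(0,1)$ be distinct. There is $\varepsilon>0$ such that, for all large $n$ and every estimator $T$,*

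$$\sup_{\mathcal P_a}\Pr\big[|T-\{\tilde m_{{\rm K},1}(x)-\tilde m_{{\rm K},1}(x')\}|>\varepsilon n^{-2/5}\big]\ge\varepsilon,\tag{6.1}$$

$$\sup_{\mathcal P_a}\Pr\big[|T-\{m_1(x)-m_1(x')\}|>\varepsilon n^{-2a/(1+a)}\big]\ge\varepsilon.\tag{6.2}$$

**THEOREM 5.** *Let $0<a\le2/3$, and let $\mu$ stand for either $\tilde m_{{\rm K},1}$ or $m_1$. There is $\varepsilon>0$ such that, for all large $n$ and every function-valued estimator $T$,*

$$\sup_{\mathcal P_a}\Pr\Big[\mathrm{Leb}\{x\in[h,1-h]:|T(x)-\mu(x)|>\varepsilon n^{-a/(1+a)}\}\ge\tfrac13\Big]\ge\varepsilon.$$

For this link, uniform oracle efficiency over $\mathcal P_a$ is therefore attainable for the shape if and only if $a>1/4$, and for $m_1$ if and only if $a>2/3$. Strictly below each threshold, even the rate $n^{-2/5}$ is lost. In particular, neither the exceptional set nor the constant can be removed from Theorem 2.

### 6.2. Example 2: an ergodic design

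Let $d=2$, let $X_{i1}$ be i.i.d. uniform, and put

$$X_{i2}=X_{i1}+\Theta_i\pmod 1,\qquad\Theta_i=\sum_{k\ge1}2^{-k}\xi_{ik}.$$

The sequences $\{\xi_{ik}\}_i$, $k\ge1$, are independent stationary Markov chains on $\{0,1\}$, independent of $\{X_{i1}\}$. The $k$th chain changes state with probability $p_k\in(0,1/2]$.

Then $\mathbf X_i$ is uniform on the square and each coordinate sequence is i.i.d. The series is mixing in the ergodic-theoretic sense, being a factor of a product of mixing processes. The oracle faces an ordinary regression with independent data.

**THEOREM 6.** *For any positive sequence $r_n\to0$, the $p_k$ can be chosen so that, for all estimators $T_n$,*

$$\limsup_{n\to\infty}\ \inf_m\ \Pr\Big[\sup_{\kappa\in\mathbb R}\mathrm{Leb}\{x\in[0,1]:|T_n(x)-m_1(x)-\kappa|\le r_n\}>\tfrac34\Big]\le\tfrac12.$$

*The infimum is over all $m$ satisfying (A1).*

Negative results under ergodic sampling are known for density estimation (Adams and Nobel, 1998). Here the univariate problem is regular, and the failure is due entirely to the unknown second component.

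## APPENDIX

### A.1. Preliminaries

Constants $C$ depend only on the quantities fixed in the assumptions and may change from line to line. Except in the proofs of Theorem 1 and Corollary 1, the law may vary with $n$ within its class. This yields the stated uniformity.

The function $w$ is bounded, bounded away from zero and Lipschitz, and the functions $wf$ are equicontinuous. Under (A5$_a$) we may decrease $a$, so we always take $a<1$. All Hilbert spaces are separable and may depend on $n$.

**LEMMA A.1** (Dehling and Philipp, 1982). *There is an absolute constant $C_0$ with the following property. If bounded Hilbert-valued variables $\xi,\zeta$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then*

$$|\mathrm E\langle\xi,\zeta\rangle-\langle\mathrm E\xi,\mathrm E\zeta\rangle|\le C_0\,\alpha\,\|\xi\|_\infty\|\zeta\|_\infty.$$

If $\mathcal A$ is the first $\sigma$-field, taking $\xi$ to be the direction of $\mathrm E(\zeta\mid\mathcal A)-\mathrm E\zeta$ gives

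$$\mathrm E\|\mathrm E(\zeta\mid\mathcal A)-\mathrm E\zeta\|\le C_0\,\alpha\,\|\zeta\|_\infty.\tag{A.1}$$

Under absolute regularity the next lemma would follow by coupling, in the spirit of Nobel and Dembo (1993). For strong mixing we use a dyadic counting argument.

**LEMMA A.2.** *Under (A5), for nonrandom partitions of $\chi$ into at most $n^{3/4}$ Borel cells $A$,*

$$\mathrm E\sum_A|P_n(A)-P(A)|\to0.$$

*Proof.* Write $p_A=P(A)$ and discard null cells. Fix $R\ge1$, and let $k_1=\lceil0.8\log_2n\rceil$ and $k_2=\lfloor0.9\log_2n\rfloor$. Choose $\iota$ uniformly from $\{1,\dots,2^{k_2}\}$, independently of the data, and let $A^*$ be the cell containing $\mathbf X_\iota$. Let $N_k$ count the visits to $A^*$ in the dyadic time block of length $2^k$ containing $\iota$. Put

$$u_k=\log_2\frac{N_k}{R2^kp_{A^*}},\qquad\xi_k=\log_2\frac{N_{k+1}}{N_k}\ge0.$$

Then $u_{k+1}=u_k-1+\xi_k$. Considering the two signs of $u_{k+1}$ gives

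$$(u_{k+1})_+-(u_k)_+\le\xi_k1\{u_{k+1}>0\}-1\{u_k\ge1\}.$$

Sum over $0\le k<k_2$. Since $u_k\ge u_0-k$, the first $\lfloor(u_0)_+\rfloor$ indices have $u_k\ge1$. Hence, on $\{u_0\le k_1\}$,

$$\#\{k_1\le k<k_2:u_k\ge1\}\le1+\sum_{k<k_2}\xi_k1\{u_{k+1}>0\}.\tag{A.2}$$

Also $\Pr(u_0>k_1)\le n^{3/4}2^{-k_1}\to0$.

Let $q=2^k$, and let $U_A,V_A$ count the visits to $A$ in two adjacent blocks of length $q$. Stationarity and $\log(1+t)\le\sqrt t$ give

$$\begin{aligned}\mathrm E\,\xi_k1\{u_{k+1}>0\}&=\frac1{2q}\mathrm E\sum_A\Big\{U_A\log_2\frac{U_A+V_A}{U_A}+V_A\log_2\frac{U_A+V_A}{V_A}\Big\}1\{U_A+V_A>2Rqp_A\}\\&\le\frac3{2q}\mathrm E\sum_A\sqrt{U_AV_A}\,\big(1\{U_A>Rqp_A\}+1\{V_A>Rqp_A\}\big).\end{aligned}$$

The vectors with coordinates $\sqrt{U_A/q}\,1\{U_A>Rqp_A\}$ and $\sqrt{V_A/q}$ have Euclidean norm at most one. The means of these coordinates are at most $\sqrt{p_A/R}$ and $\sqrt{p_A}$. Deleting from the second block the $\lfloor\sqrt q\rfloor$ times nearest the first moves the second vector by at most $q^{-1/4}$. Lemma A.1, and the same argument with the blocks interchanged, yield

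$$\mathrm E\,\xi_k1\{u_{k+1}>0\}\le3\{R^{-1/2}+C_0\bar\alpha(\lfloor\sqrt q\rfloor)+q^{-1/4}\}.$$

As $k_2/(k_2-k_1)\to9$, (A.2) provides $k\in[k_1,k_2)$ such that, with $q=2^k$,

$$q^{-1}\mathrm E\sum_AU_A1\{U_A\ge2Rqp_A\}=\Pr(u_k\ge1)\le27R^{-1/2}+o(1).$$

Cut the sample into $B=\lfloor n/q\rfloor$ blocks of this length. Both $B$ and $q$ tend to infinity, and the incomplete last block contributes $o(1)$. Truncating each block count at $2Rqp_A$, and recentering, changes the quantity in the lemma by at most $54R^{-1/2}+o(1)$. The sum of the truncated counts for $A$ has variance at most $(2Rqp_A)^2\{3B+C_0B^2\bar\alpha(q)\}$. These sums therefore contribute at most $2R\{3/B+C_0\bar\alpha(q)\}^{1/2}\to0$. Let $R\to\infty$. □

**LEMMA A.3.** *Under (A4) and (A5), there is $\epsilon_n=o_p(1)$ such that*

$$|(P_n-P)\{\psi(\mathbf X)u(X_j)v(X_l)\}|\le\epsilon_n$$

*simultaneously for all $j\ne l$ and all $\psi,u,v$ bounded by one, with $\psi$ 1-Lipschitz and $u,v$ of total variation at most $n^{1/4}$.*

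*Proof.* Divide axes $j$ and $l$ into $\lceil n^{1/3}\rceil$ equal intervals, and the other axes into $\lceil\log n\rceil$. For large $n$, Lemma A.2 applies to the product partition. For $F=\psi uv$,

$$|(P_n-P)F|\le\sum_A|P_n(A)-P(A)|+\sum_AP(A)\operatorname{osc}_AF.$$

The last sum is at most $C/\log n+2C_fn^{-1/12}$. □

The next proof uses the telescoping method of Rio (2017).

**LEMMA A.4.** *Assume (A5$_a$) with $0<a<1$. Let $\xi_i=\xi(\mathbf X_i)$ be centered and Hilbert-valued, with $\|\xi_i\|\le\eta\le1$. Then $S_q=\sum_{i=1}^q\xi_i$ satisfies*

$$\mathrm E\min(\|S_q\|,\|S_q\|^2)\le Cq\eta^{1+a}.$$

*Consequently $\|(P_n-P)\Psi\|=O_p(n^{-a/(1+a)})$ for nonrandom Hilbert-valued functions with $\|\Psi\|\le1$.*

*Proof.* The function $F(s)=(1+\|s\|^2)^{1/2}-1$ is at least $\min(\|s\|,\|s\|^2)/3$. Its gradient is bounded by one and 1-Lipschitz. Put $S_i=0$ for $i\le0$ and $r=\lceil1/\eta\rceil$. Then

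$$\nabla F(S_{i-1})=\nabla F(S_{i-r})+\sum_{k=1}^{r-1}\{\nabla F(S_{i-k})-\nabla F(S_{i-k-1})\}.$$

Taylor's formula and Lemma A.1 give

$$\mathrm EF(S_i)-\mathrm EF(S_{i-1})\le\eta^2+C_0\Big\{\eta\,\alpha(r)+\eta^2\sum_{k=1}^{r-1}\alpha(k)\Big\}\le C\eta^{1+a}.$$

Sum over $i$. For the consequence take $\eta=n^{-1/(1+a)}$ and $\xi=\eta(\Psi-P\Psi)/2$. □

**LEMMA A.5.** *Assume (A3) and (A5$_a$) with $a>1/4$. Let $\Gamma(\mathbf x):\mathcal H\to\mathcal H'$ be nonrandom operators of Hilbert–Schmidt norm at most one, with $P\Gamma=0$. Let $\varphi(\mathbf x)\in\mathcal H$ be nonrandom, with $\|\varphi\|\le1$ and $P\langle\varphi,g\rangle^2\le Cn^{-1/5}\|g\|^2$ for all $g$. Then, for some $\delta>0$ depending only on $a$,*

$$\Big\|\sum_{s,t=1}^n\Gamma(\mathbf X_s)\varphi(\mathbf X_t)e_t\Big\|=O_p(n^{6/5-\delta}).$$

*Proof.* We may assume $a\le1/2$. In this proof operators carry the Hilbert–Schmidt norm. Put $\eta=n^{-4/5}$ and $\varrho=n\eta^{1+a}=n^{(1-4a)/5}$. For a block $I$ of times, let

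$$G_I=\eta\sum_{s\in I}\Gamma(\mathbf X_s),\qquad Z_I=\eta^{1/2}\sum_{t\in I}\varphi(\mathbf X_t)e_t.$$

We must bound $\eta^{3/2}$ times the double sum by $O_p(n^{-\delta})$. Orthogonality of martingale differences gives, for any nonrandom operator $M$,

$$\mathrm E\|MZ_I\|^2\le C\eta|I|n^{-1/5}\|M\|^2\le C\|M\|^2.\tag{A.3}$$

*Decomposition.* The terms with $|s-t|\le1$ contribute $O_p(n\eta^{3/2})=O_p(n^{-1/5})$. Assign any other pair $(s,t)$ to the largest dyadic length $q$ at which the blocks containing $s$ and $t$ are neither equal nor adjacent. All blocks are intersected with $\{1,\dots,n\}$.

The pairs assigned to $q$ form disjoint products $I\times I'$ whose block indices differ by 2 or 3. Sort these products into at most 20 classes, according to the signed difference of the indices and the index of $I$ modulo 5. Within a class, the time spans of different products are separated by at least $q$. It suffices to bound $\sum G_IZ_{I'}$ over each class at each of the $O(\log n)$ levels.

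*Truncation.* Fix a small $\varepsilon>0$ and set

$$\bar G_I=G_I1\{\|G_I\|\le1\},\qquad\mu_I=\mathrm E\bar G_I,\qquad\bar Z_I=Z_I1\{\|Z_I\|\le n^\varepsilon(q\eta)^{1/2}\}.$$

Since $\mathrm EG_I=0$, Lemma A.4 shows that at each level

$$\sum_I\big\{\Pr(\bar G_I\ne G_I)+\|\mu_I\|+\mathrm E\|\bar G_I\|^2\big\}\le C\varrho.\tag{A.4}$$

Hilbert-valued martingale differences $d_t$ satisfy $\mathrm E\|\sum d_t\|^r\le C(r)\,\mathrm E(\sum\|d_t\|^2)^{r/2}$ for $r\ge2$ (Burkholder, 1988). Thus $\mathrm E\|Z_I\|^r\le C'(r)(q\eta)^{r/2}$. There are $O(n)$ blocks in all. Taking $r>1/\varepsilon$ and using (A.4), we see that with probability tending to one no truncation occurs. By (A.3) and (A.4), $\mathrm E\|\sum\mu_I\bar Z_{I'}\|\le C\varrho$.

*The remaining terms.* Let $W=(\bar G_I-\mu_I)\bar Z_{I'}$. The product of the sup-norms of its two factors is at most

$$\Lambda=2n^\varepsilon\min(1,q\eta)(q\eta)^{1/2}.$$

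For a unit vector $y$ we have $\langle y,W\rangle=\langle(\bar G_I-\mu_I)^*y,\bar Z_{I'}\rangle$. Also,

$$\|W\|^2=\langle(\bar G_I-\mu_I)^*(\bar G_I-\mu_I),\ \bar Z_{I'}\otimes\bar Z_{I'}\rangle_{\rm HS}.$$

Apply Lemma A.1 to both inner products, and bound the decoupled term in the second by (A.3). This gives

$$\|\mathrm EW\|\le C_0\alpha(q)\Lambda,\qquad\mathrm E\|W\|^2\le C\,\mathrm E\|\bar G_I\|^2+C_0\alpha(q)\Lambda^2.$$

List the terms of a class in time order as $W_1,W_2,\dots$. By (A.1), $\mathrm E\|\mathrm E(W_k\mid W_1,\dots,W_{k-1})\|\le2C_0\alpha(q)\Lambda$. Subtracting these conditional means leaves orthogonal terms, so

$$\mathrm E\Big\|\sum_kW_k\Big\|\le C\frac nq\alpha(q)\Lambda+C\Big\{\varrho+\frac nq\alpha(q)\Lambda^2\Big\}^{1/2}.$$

With $u=q\eta$ we have $(n/q)\alpha(q)\le K_0\varrho u^{-1-a}$. Both $u^{-1/2-a}\min(1,u)$ and $u^{-a}\min(1,u)^2$ are at most one. The last display is therefore at most $Cn^\varepsilon\varrho^{1/2}$. Sum over classes and levels, and take $\varepsilon<(4a-1)/10$. □

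### A.2. Oracle smoothers

Let $G$ be a fixed Lipschitz function on $\mathbb R$ vanishing outside $[-1,1]$, and let $G_h=G(\cdot/h)/h$. For $|s|\le1$, the function $y\mapsto\int_0^1 s(x)G_h(y-x)\,dx$ is bounded by $C$ and has Lipschitz constant $C/h=o(n^{1/4})$. Choosing $s$ to be the appropriate sign in Lemma A.3 gives, for large $n$,

$$\int_0^1|(P_n-P)\{G_h(X_1-x)\,w\,v(X_l)\}|\,dx\le C\epsilon_n\tag{A.5}$$

for all $l\ge2$ and all $v$ allowed in that lemma.

Let $\mathcal K$ be the space $W^{1,2}(\mathbb R)$ with squared norm $h^{-1}\int u^2+h\int(u')^2$. Then

$$\|u\|_\infty\le\|u\|_{\mathcal K},\qquad\|G_h(y-\cdot)\|_{\mathcal K}\le C/h.\tag{A.6}$$

**LEMMA A.6.** *Assume (A1)–(A6), and put $\delta_n(x)=P_n\{G_h(X_1-x)w\}-D_1(x)\int G$. Then $\int_h^{1-h}|\delta_n|\le C\epsilon_n+o(1)$, and*

$$\mathrm E[P_n\{G_h(X_1-x)e\}]^2\le\frac C{nh},\qquad\sup_x|P_n\{G_h(X_1-x)e\}|=O_p(n^{-1/2}h^{-1}).$$

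*Under (A5$_a$) with $a>1/4$, also $\sup_{[h,1-h]}|\delta_n|=o_p(1)$.*

*Proof.* Equicontinuity of $D_1$ gives $\mathrm E\delta_n\to0$ uniformly on $[h,1-h]$. The first assertion is then (A.5) with $v=1$. The next two follow from martingale orthogonality in $\mathbb R$ and in $\mathcal K$. Finally, Lemma A.4 and (A.6) bound $\sup|\delta_n-\mathrm E\delta_n|$ by $O_p(h^{-1}n^{-a/(1+a)})$, and $a/(1+a)>1/5$. □

Define

$$\mathbf A_x=P_n(k_xw\,\mathbf z_x\mathbf z_x^{\rm T}),\qquad\boldsymbol\theta_x=\{m_1(x),hm_1'(x)\}^{\rm T},\qquad r_x=m_1(X_1)-\boldsymbol\theta_x^{\rm T}\mathbf z_x.$$

Then $|r_x|\le Ch^2$ wherever $k_x\ne0$.

**LEMMA A.7.** *Suppose that the eigenvalues of $\mathbf A_x$ lie in $[c_1,1/c_1]$ and that $\|\gamma\|_\infty\le1$. Put*

$$\boldsymbol\Xi=P_n[k_x\mathbf z_x\{e+w(r_x-\gamma)\}],\qquad\rho^2=\|\boldsymbol\Xi\|^2+h^4+P_n(k_x\gamma^2).$$

*There are constants $\rho_0,C_1>0$, depending also on $c_1$, such that for $\rho\le\rho_0$ the function $l(\cdot\,;x,m_{-1}+\gamma)$ has a unique maximizer $\hat{\boldsymbol\theta}$, and*

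$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta_x-\mathbf A_x^{-1}\boldsymbol\Xi\|\le C_1\rho^2.$$

*Proof.* At $\boldsymbol\theta_x+\boldsymbol\vartheta$ the linear predictor is $m+\boldsymbol\vartheta^{\rm T}\mathbf z_x-r_x+\gamma$. Since $P_nk_x\le C$, the gradient of $l$ there equals

$$\boldsymbol\Xi-\mathbf A_x\boldsymbol\vartheta+O\{\|\boldsymbol\vartheta\|^2+h^4+P_n(k_x\gamma^2)\},\qquad\|\boldsymbol\vartheta\|\le1.$$

Consider the sphere $\|\boldsymbol\vartheta-\mathbf A_x^{-1}\boldsymbol\Xi\|=C_1\rho^2$ with $C_1\rho\le1$. On it $\|\boldsymbol\vartheta\|\le(1+1/c_1)\rho$, so the remainder is at most $C\rho^2$, with $C$ independent of $C_1$. The gradient points inward once $c_1C_1>C$. As $l$ is strictly concave, the lemma follows. □

*Proof of Theorem 1.* Apply Lemma A.6 to $G=K^2$ and to $G(u)=u^\nu K(u)$, $0\le\nu\le3$. By Fubini's theorem, every subsequence has a further subsequence along which the corresponding $\delta_n(x)$ are $o_p(1)$ for almost every $x$. If $a>1/4$, this holds for every $x\in(0,1)$ without passing to a subsequence.

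At such a point, $\mathbf A_x\to D_1(x)\,\mathrm{diag}(1,\int u^2K)$ in probability, and $r_x=\frac12m_1''(x)(X_1-x)^2+o(h^2)$ on the window. Lemma A.7 with $\gamma=0$ gives

$$\tilde m_{{\rm K},1}(x)-m_1(x)-\mathrm{bias}_1(x)h^2=P_n(k_xe)/D_1(x)+o_p\{(nh)^{-1/2}\}.$$

The martingale $\sqrt{nh}\,P_n(k_xe)$ has predictable variance $\phi hP_n(k_x^2w)\to\phi D_1(x)\int K^2$. The fourth moments of its increments sum to $O\{1/(nh)\}$. Windows at distinct points are eventually disjoint. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device complete the proof. □

### A.3. Spline-backfitted kernel estimators

Assumptions (A1)–(A6) and (A8) hold throughout this section. For an additive function $g$, let $[g]_j$ be its $j$th component normalized by $\int_0^1[g]_j=0$. Put $g^-=g-[g]_1=\int_0^1g\,dx_1$. On $\mathcal M$ define

$$\|g\|_n^2=P_ng^2,\qquad\|g\|_*^2=P(wg^2)+J^2(g),\qquad\|g\|_H^2=P(wg^2)+H^4J^2(g).$$

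Let $\mathcal I$ be the partition of $[0,1]$ into $\lceil1/H\rceil$ equal intervals. On an interval $I$ of length $\ell$, the rescaled Sobolev inequality reads

$$\sup_I\{u^2+\ell^2(u')^2\}\le C\ell^{-1}\int_I\{u^2+\ell^4(u'')^2\}.\tag{A.7}$$

Since $P(wg^2)\asymp(\int g)^2+\sum_j\int[g]_j^2$, it follows that

$$\|g\|_\infty+\|\nabla g\|_\infty\le C\|g\|_*,\qquad\|g\|_\infty+\|g^-\|_\infty\le CH^{-1/2}\|g\|_H.\tag{A.8}$$

Write $S(g)=P_n(eg)$. The next lemma uses the determinant argument of Lai and Wei (1982), and requires no mixing.

**LEMMA A.8.** *One has $\sup_{\|g\|_*\le1}|S(g)|=O_p(n^{-1/2})$. There is also $R_n$ with $\mathrm ER_n^2\le C$ such that*

$$|S(g)|\le R_nH^2(\|g\|_n+H^2\|g\|_*)\quad\text{for all }g\in\mathcal M.$$

*Proof.* Let $\varphi_i$ represent evaluation at $\mathbf X_i$ in $(\mathcal M,\|\cdot\|_*)$. These vectors are bounded by (A.8), so the first assertion follows from orthogonality. For the second put $\lambda=nH^4$ and

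$$V_i=\mathrm{Id}+\lambda^{-1}\sum_{s=1}^i\varphi_s\otimes\varphi_s,\qquad M_i=\lambda^{-1/2}\sum_{s=1}^ie_s\varphi_s,\qquad Q_i=\langle M_i,V_i^{-1}M_i\rangle.$$

The operator $V_i$ is $\mathcal F_i$-measurable and $V_i\ge V_{i-1}$. Hence

$$\mathrm E(Q_i\mid\mathcal F_i)-Q_{i-1}\le\frac C\lambda\langle\varphi_i,V_i^{-1}\varphi_i\rangle=C\Big(1-\frac{\det V_{i-1}}{\det V_i}\Big)\le C\log\frac{\det V_i}{\det V_{i-1}}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathrm E\,\varphi_1\otimes\varphi_1$. If $\int g=0$ and every $[g]_j$ vanishes at $0,1/k,\dots,1$, then $Pg^2\le Ck^{-4}J^2(g)$. These are $O(k)$ linear constraints, so $\sigma_k\le Ck^{-4}$. Hadamard's inequality in the eigenbasis and Jensen's inequality give

$$\mathrm EQ_n\le C\,\mathrm E\log\det V_n\le C\sum_k\log(1+H^{-4}\sigma_k)\le C/H.$$

By the Cauchy–Schwarz inequality, $|S(g)|\le(Q_n/n)^{1/2}(\|g\|_n+H^2\|g\|_*)$. Finally $(nH)^{-1}\asymp H^4$. □

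**LEMMA A.9.** *With probability tending to one, $\hat m$ exists uniquely. The function $\Delta=H^{-2}(\hat m-m)$ satisfies*

$$\|\Delta\|_n+H^2J(\Delta)=O_p(1),\qquad H^2\|\Delta\|_\infty=o_p(1),\qquad\sup_{\|g\|_*\le1}|P_n(w\Delta g)|=o_p(1).\tag{A.9}$$

*Moreover, uniformly in $g\in\mathcal M$,*

$$P_n(w\Delta g)+H^4J(\Delta,g)=H^{-2}S(g)-H^2J(m,g)+O_p(H^2)\|g\|_\infty.\tag{A.10}$$

*Proof.* Fix $0<\varepsilon\le1\le M$ and let $\mathcal B=\{g:\|g\|_\infty\le\varepsilon,\ J(g)\le M\}$. On $\mathcal B$ we have $\|g\|_*\le CM$. Lemma A.8 and (A2) give

$$\hat L(m+g)-\hat L(m)\le-C^{-1}\|g\|_n^2-\tfrac12H^4J^2(g)+C(1+R_n^2)MH^4,\tag{A.11}$$

with $C$ independent of $\varepsilon$ and $M$. When $J(g)=M$, this is negative provided $M>2C(1+R_n^2)$.

The functions in $\mathcal B$ are $CM$-Lipschitz. When $\|g\|_\infty=\varepsilon$, the integral $Pg^2$ is therefore bounded below by a positive constant. Lemma A.3 transfers this bound to $\|g\|_n^2$, so (A.11) is negative for all such $g$ with probability tending to one.

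The concave continuous function $\hat L$ attains its maximum on the closed bounded convex set $m+\mathcal B$. On the above events, concavity gives $\hat L<\hat L(m)$ outside this set. Thus maximizers exist and lie in $m+\mathcal B$, and (A.11) bounds their empirical error. Since $M$ can be large and $\varepsilon$ small, the first two parts of (A.9) follow. Two maximizers differ by an affine function vanishing at all $\mathbf X_i$, which is zero with probability tending to one by Lemma A.3.

The normal equation is $P_n[\{Y-b'(\hat m)\}g]=H^4J(\hat m,g)$. Expanding $b'$ at $m$ and dividing by $H^2$ gives (A.10), with remainder at most $CH^2\|\Delta\|_n^2\|g\|_\infty$. The last part of (A.9) follows from (A.10) and Lemma A.8. □

Compactness of conditional expectation operators is a familiar tool for additive models; see Mammen et al. (1999) and Wahl (2014). We use it in the following form.

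**LEMMA A.10.** *Let $t=t_n$ be nonrandom additive functions, bounded in $L_2(\chi)$, with $P(wtg)\to0$ for each $g\in\mathcal M$. Then*

$$P[t]_1\to0,\qquad\sup_{x\in[h,1-h]}\|P(k_x\mathbf z_xw\,t^-)\|\to0.$$

*Proof.* Any subsequence has a further one along which $wf\to W>0$ uniformly and $t\to\tau$ weakly. The limit $\tau$ is additive, and $\int W\tau g=0$ for $g\in\mathcal M$. By density $\int W\tau^2=0$. Thus $t$, and with it $t^-$ and $[t]_1$, tends weakly to zero.

The functions $f$ and $(wf)(y,\cdot)$ range over relatively compact subsets of $L_2$. Hence $P[t]_1\to0$, and $\int(wf)(y,\mathbf v)t^-(\mathbf v)\,d\mathbf v\to0$ uniformly in $y$. Integrate the latter against the kernel. □

Lemma A.9 controls only the sum of the component errors, and only at the sample points. The next lemma separates the components.

**LEMMA A.11.** *Consider a sequence of outcomes along which $\epsilon_n\to0$ and (A.9) holds with $O$ and $o$ in place of $O_p$ and $o_p$. There are functions $\zeta$, differing from $\Delta^-$ by constants, and sets $\mathcal X_n\subset[h,1-h]$ with $\mathrm{Leb}(\mathcal X_n)\to1$, such that*

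$$H^2\|\zeta\|_\infty\to0,\qquad\int_{\mathcal X_n}P_n(k_x\zeta^2)\,dx=O(1),\qquad\int_{\mathcal X_n}\|P_n(k_x\mathbf z_xw\zeta)\|\,dx\to0.$$

*Proof.* Write $\Delta=\sum_j\Delta_j(x_j)$, distributing the constant so that the $\Delta_j$ have a common Lebesgue median. Then $\|\Delta_j\|_\infty\le3\|\Delta\|_\infty$. For $M\ge1$, let $t_j$ be $\Delta_j$ clipped to $[-M,M]$. Put

$$t=\sum_jt_j,\qquad s_j=\min\{1,(4d|t_j|/M-1)_+\}.$$

*Step 1: total variation.* Let $I\in\mathcal I$. If $\Delta_j'$ has no zero in $I$, then $t_j/M$ is monotone there and has variation at most 2. Otherwise its variation is at most $H\int_I|\Delta_j''|$. The total variations of $t_j/M$, $t_j^2/M^2$ and $s_j$ are thus $O(1/H)=o(n^{1/4})$, uniformly in $M\ge1$. Lemma A.3 applies to these functions.

*Step 2: the clipped components are bounded in $L_2$.* Pointwise,

$$t^2\le4d^2\Delta^2+d^2\sum_{j\ne l}t_j^2s_l.\tag{A.12}$$

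Indeed, $t=\Delta$ if all $|\Delta_j|\le M$. If $|\Delta_j|>M$ and all the other components are below $M/(2d)$ in absolute value, then $|\Delta|\ge M/2$, while $|t|\le dM$. In the remaining case some $t_j^2s_l$ equals $M^2$.

Define

$$V(M)=\sum_j\int_0^1t_j^2,\qquad p(M)=\max_l\mathrm{Leb}\{|\Delta_l|>M/(4d)\}.$$

Let $\mu_j$ and $\sigma_j$ be the Lebesgue mean and standard deviation of $t_j$. The $t_j$ have a common median, which is within $\sigma_j$ of $\mu_j$. Consequently

$$V(M)\le C\Big\{\sum_j\sigma_j^2+\Big(\sum_j\mu_j\Big)^2\Big\}=C\int_\chi t^2\le C'Pt^2.$$

Apply $P_n$ to (A.12). Apart from $\Delta^2$, each term of its expansion involves at most two coordinates, so Lemma A.3 replaces $P_n$ by $P$ at a cost of $C\epsilon_nM^2$. Since $P(t_j^2s_l)\le C_fp(M)\int t_j^2$, there is a constant $C_1$ such that, for large $n$,

$$V(M)\le C_1\{1+p(M)V(M)+\epsilon_nM^2\}\quad\text{for all }M\ge1.$$

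Let $M_0$ be the smallest $M\ge1$ with $p(M)\le1/(2C_1)$. Then

$$V(M)\le2C_1(1+\epsilon_nM^2)\quad\text{for }M\ge M_0.\tag{A.13}$$

If $M_0>1$, letting $M\uparrow M_0$ gives $V(M_0)\ge M_0^2/(32d^2C_1)$. Together with (A.13), this forces $M_0=O(1)$.

From now on take $M=M_n\to\infty$ with $\epsilon_nM^2\to0$. Then $V(M)=O(1)$, and $P_nt_j^2=O(1)$ by Lemma A.3. It follows that $P_n(\Delta\ne t)=O(M^{-2})$, and by the Cauchy–Schwarz inequality,

$$\|\Delta-t\|_n=O(1),\qquad P_n|\Delta-t|\to0.\tag{A.14}$$

For fixed $g\in\mathcal M$, (A.9), (A.14) and Lemma A.3 now give $P(wtg)\to0$. So Lemma A.10 applies to $t$.

*Step 3: the exceptional set.* Call $I\in\mathcal I$ bad if $\sup_I|\Delta_1|>M$. On $I$, the function $\Delta_1$ is within $R_I=H^{3/2}\{\int_I(\Delta_1'')^2\}^{1/2}$ of an affine function. Since $\sum_IR_I^2=O(1/H)$, only $O(H^{-1}M^{-2})$ intervals have $R_I>M/8$.

On any other bad interval, the affine function exceeds $7M/8$ in absolute value at an endpoint. Hence $|t_1|\ge5M/16$ on a quarter of that interval. Since $V(M)=O(1)$, there are $O(H^{-1}M^{-2})$ such intervals as well.

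Let $\mathcal X_n$ consist of those $x\in[h,1-h]$ for which $[x-h,x+h]$ meets no bad interval. As $h=O(H)$, its measure tends to one.

*Step 4: conclusion.* Put $\zeta=\sum_{j\ge2}\Delta_j+\int_0^1t_1$. Then $H^2\|\zeta\|_\infty\to0$. For $x\in\mathcal X_n$ we have $\Delta_1=t_1$ on the support of $k_x$, and so

$$\zeta=t^-+(\Delta-t)$$

there. Since $\int k_x\,dx\le1$, the second assertion follows from (A.14) and $P_n(t^-)^2=O(1)$. The third integral is at most

$$CP_n|\Delta-t|+\int_0^1\|(P_n-P)(k_x\mathbf z_xw\,t^-)\|\,dx+\sup_x\|P(k_x\mathbf z_xw\,t^-)\|.$$

The first term tends to zero by (A.14). The second is $O(\epsilon_nM)$ by (A.5). The third tends to zero by Lemma A.10. □

*Proof of Theorem 2.* Lemmas A.3, A.6 and A.9 provide events of probability arbitrarily close to one on which the hypotheses of Lemma A.11 hold with nonrandom bounds, and on which $\int\|P_n(k_x\mathbf z_xe)\|^2dx=O\{1/(nh)\}$. It suffices to treat an arbitrary sequence of outcomes in these events.

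Put $\gamma=H^2\zeta$. Then $\hat m_{-1}=m_{-1}+\gamma-\kappa$ for a constant $\kappa$. Subtracting $\kappa$ from an offset adds $\kappa$ to the fitted intercept.

By Lemmas A.6 and A.11 and Markov's inequality, three statements hold uniformly outside a set of points $x$ of measure $o(1)$. The eigenvalues of $\mathbf A_x$ are bounded above and away from zero. Next, $P_n(k_x\mathbf z_xw\gamma)=o(H^2)$. Finally, the quantity $\rho^2$ of Lemma A.7 is $o(H^2)$, both for $\gamma$ and for $0$. Applying that lemma twice gives

$$\hat m_{{\rm SBK},1}(x)-\tilde m_{{\rm K},1}(x)-\kappa=-(1,0)\mathbf A_x^{-1}P_n(k_x\mathbf z_xw\gamma)+o(H^2)=o(H^2)\tag{A.15}$$

at these points. It follows that $\kappa_n=\kappa+o(H^2)$, which proves the theorem. □

For Theorem 3 we work in $\mathcal H=(\mathcal M,\|\cdot\|_H)$. Define the nonrandom function $\beta\in\mathcal H$ by

$$\langle\beta,g\rangle_H=-H^2J(m,g),\qquad g\in\mathcal H.$$

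Then $\|\beta\|_H\le J(m)$. The next bound reflects the locality of smoothing splines (Nychka, 1995). We give a direct proof.

**LEMMA A.12.** $\|\beta\|_\infty+\|\beta^-\|_\infty\le C$.

*Proof.* It suffices to bound $u=[\beta]_j$. For $g$ depending only on $x_j$, the defining equation is

$$\int D_jug+H^4\int u''g''=-H^2\int m_j''g''-\int Fg.$$

Here $D_j$ and $F$ are the integrals of $wf$ and of $wf(\beta-[\beta]_j)$ over the other coordinates. Thus $D_j\ge1/C$, and $|F|\le C$ because $\|\beta\|_H\le C$.

Fix $y_0\in[0,1]$ and $0<\varepsilon\le1$, and let $\psi(y)=1/\cosh\{\varepsilon(y-y_0)/H\}$. Then $H|\psi'|\le\varepsilon\psi$ and $H^2|\psi''|\le\varepsilon\psi$. Put

$$Q=\int\psi\{u^2+H^4(u'')^2\}.$$

On each interval of $\mathcal I$ the weight $\psi$ varies by a bounded factor, so (A.7) gives $H^2\int\psi(u')^2\le CQ$. Taking $g=\psi u$ and using the Cauchy–Schwarz inequality yields

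$$(C^{-1}-C\varepsilon)Q\le C\Big(\int\psi\Big)^{1/2}Q^{1/2}.$$

For a small fixed $\varepsilon$ we obtain $Q\le CH$. Now (A.7), on the interval containing $y_0$, gives $|u(y_0)|\le C$. □

**LEMMA A.13.** *Assume (A5$_a$) with $a>1/4$. Then $\|\Delta\|_H=O_p(1)$ and $\sup_{\|g\|_*\le1}|P(w\Delta g)|=o_p(1)$. Moreover, there is $\delta>0$ such that, for any nonrandom Hilbert-valued functions $\Psi$ with $\|\Psi\|\le1$,*

$$\|(P_n-P)(\Psi\Delta)\|+\|(P_n-P)(\Psi\Delta^-)\|=O_p(Hn^{-\delta}).\tag{A.16}$$

*Proof.* Let $g^\circ$ denote either $g$ or $g^-$. Let $\Phi_{\mathbf x}$ and $\Phi^\circ_{\mathbf x}$ represent $g\mapsto g(\mathbf x)$ and $g\mapsto g^\circ(\mathbf x)$ in $\mathcal H$. By (A.8), their norms are at most $CH^{-1/2}$. Define $\mathcal E_\Psi g=(P_n-P)(\Psi g^\circ)$. Lemma A.4, applied in the space of Hilbert–Schmidt operators, gives

$$\|\mathcal E_\Psi\|=O_p(H^{-1/2}n^{-a/(1+a)})=O_p(H^{1/2}n^{-\delta}).\tag{A.17}$$

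Put $\xi=H^{-2}P_n(e\Phi_{\mathbf X})$ and $\Delta^0=\beta+\xi$. Since $\mathrm E\|\xi\|_H^2\le C/(nH^5)$, we have $\|\Delta^0\|_H=O_p(1)$. Lemmas A.4 and A.12 give $\|\mathcal E_\Psi\beta\|=O_p(n^{-a/(1+a)})$.

For $\xi$ apply Lemma A.5, taking $\varphi$ and $\Gamma$ to be small constant multiples of $H^{1/2}\Phi$ and of the centered operator $H^{1/2}\Psi\otimes\Phi^\circ$. Its last hypothesis holds because $HPg^2\le CH\|g\|_H^2$. We obtain $\|\mathcal E_\Psi\xi\|=O_p(n^{-2}H^{-3}n^{6/5-\delta})$. After decreasing $\delta$ if necessary,

$$\|\mathcal E_\Psi\Delta^0\|=O_p(Hn^{-\delta}).\tag{A.18}$$

Let $\mathcal Eg=(P_n-P)(w\Phi_{\mathbf X}\,g)$. By (A.17) and (A.18), $\|\mathcal E\|=o_p(1)$ and $\|\mathcal E\Delta^0\|_H=o_p(H^{1/2})$. Equation (A.10) says that

$$\|(\mathrm{Id}+\mathcal E)\Delta-\Delta^0\|_H=O_p(H^{3/2}).$$

Hence $\|\Delta-\Delta^0\|_H=o_p(H^{1/2})$. This proves the first assertion and, with (A.17) and (A.18), proves (A.16). The second assertion follows from (A.9), because $|(P_n-P)(w\Delta g)|\le\|\mathcal E\|\,\|\Delta\|_H\|g\|_*$ once $H\le1$. □

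*Proof of Theorem 3.* By Lemma A.13, we may apply Lemma A.10 to $\Delta$ along sequences of outcomes in events of probability arbitrarily close to one. This gives

$$P[\Delta]_1=o_p(1),\qquad\sup_x\|P(k_x\mathbf z_xw\Delta^-)\|=o_p(1).$$

In (A.16), take $\Psi$ to be a small multiple of either coordinate of the function $x\mapsto hk_x\mathbf z_xw$, viewed in $\mathcal K$. By (A.6) and (A6),

$$\sup_x\|(P_n-P)(k_x\mathbf z_xw\Delta^-)\|=O_p(h^{-1}Hn^{-\delta})=o_p(1).$$

Put $\gamma=H^2\Delta^-$. We have shown that $\sup_x\|P_n(k_x\mathbf z_xw\gamma)\|=o_p(H^2)$, and (A.8) gives $\|\gamma\|_\infty=O_p(H^{3/2})$. By Lemma A.6, Lemma A.7 applies at all $x\in[h,1-h]$ simultaneously, with

$$\sup_x\rho^2=O_p(n^{-1}h^{-2}+H^3)=o_p(H^2).$$

Thus (A.15) holds uniformly in $x$, in probability. Its constant $\kappa$ is determined by $\hat m_1-m_1=H^2[\Delta]_1+\kappa$. Applying $P_n$ to this identity, and (A.16) with $\Psi=1$, we find

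$$\kappa=-P_nm_1-H^2P_n[\Delta]_1=-P_nm_1+o_p(H^2).$$

This proves (4.2). By (1.2) and Lemma A.4, $P_nm_1=O_p(n^{-a/(1+a)})$. This is $o_p(n^{-2/5})$ when $a>2/3$, which proves (4.3). □

*Proof of Corollary 1.* Parts (ii) and (iii) follow from Theorems 1 and 3, since $\sqrt{nh}=O(n^{2/5})$.

For (i), use Theorem 2 and Fubini's theorem to refine the subsequence in Theorem 1, so that $\hat m_{{\rm SBK},1}(x)-\tilde m_{{\rm K},1}(x)-\kappa_n=o_p(n^{-2/5})$ for almost every $x$. For almost every $(x,x',y,y')$, the variables $Z_n(x,x')$ and $Z_n(y,y')$ then converge to independent standard normal variables. By dominated convergence, the random measure in (i) has mean tending to $\Pr\{N(0,1)\le t\}$ and variance tending to zero. Every subsequence has such a refinement, so (i) follows. □

### A.4. Examples

In Example 1 the marginal law is $(1-\pi)\nu_0+\pi\nu_1$, where $\pi=1-(1-1/n)^L\le L/n$. We always have $L=o(n)$, so $\pi\sim L/n$.

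Ignoring all $B_s$ with $s\le0$ produces a future that is independent of the past. It coincides with the true future except with probability at most $\pi$. Hence

$$\alpha(k)\le\pi1\{k<L\}\le n^{-1}L^{1+a}k^{-a}.\tag{A.19}$$

The probability that no episode meets the sample tends to $\exp(-1)$. So does the probability that exactly one episode meets the sample and lies entirely within it.

Below, $\gamma>0$ is a sufficiently small constant. The function $\varphi$ is smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$ and $\int\varphi=0$.

*Proof of Theorem 4.* For (6.2), take $L=\lfloor\gamma n^{1/(1+a)}\rfloor$. Let $\nu_1$ be uniform on the slab $\{|x_1-x|\le\pi/2\}$, and let $\nu_0$ be uniform on its complement. Then $f=1$, and (A.19) gives (A5$_a$). Consider $m=0$ and $m=\gamma\pi^2\varphi\{(x_1-x)/\pi\}$. These give the same data when no episode meets the sample, while their contrasts differ by $\gamma\pi^2\asymp n^{-2a/(1+a)}$. This proves (6.2).

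For (6.1), take $L=\lfloor\gamma nh\rfloor$ with $\gamma\|K\|_\infty\le1/2$. Give $\nu_1$ and $\nu_0$ the densities

$$K_h(x_1-x)\qquad\text{and}\qquad\frac{1-\pi K_h(x_1-x)}{1-\pi}.$$

Again $f=1$. Since $a\le1/4$ and $nh=O(n^{4/5})$, (A.19) gives (A5$_a$). Condition on the event that there is exactly one episode and that it is complete. The design then consists of $L$ copies of $\mathbf V\sim\nu_1$ and $n-L$ independent points from $\nu_0$.

The oracle contrast is $\sum_i\ell_i\{Y_i-m_{-1}(\mathbf X_i)\}$, with weights $\ell_i$ depending only on the first coordinates. The variable $U=(V_1-x)/h$ has density $K$. We have

$$\mathbf A_x=\mathbf A^0+\tau\mathbf z\mathbf z^{\rm T},\qquad\mathbf z=(1,U)^{\rm T},\qquad\tau=LK(U)/(nh),$$

where $\mathbf A^0$ is the contribution of the independent points. It converges in probability to the positive definite matrix $\int K(u)\{1-\gamma K(u)\}\,\mathrm{diag}(1,u^2)\,du$. The window at $x'$ contains only independent points for large $n$. It follows that $\sum_i|\ell_i|=O_p(1)$, and that the total weight of the copies of $\mathbf V$ is

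$$\frac{\tau\,(1,0)(\mathbf A^0)^{-1}\mathbf z}{1+\tau\,\mathbf z^{\rm T}(\mathbf A^0)^{-1}\mathbf z}\ge C^{-1}\gamma K(U)-o_p(1).$$

Let $N=\lceil n^{1/5}\rceil$ and $\varphi_k(y)=\varphi(Ny-k+1/2)$. Put a prior on $m$ by setting

$$m=m_2=\gamma N^{-2}\sum_{k=1}^N\omega_k\varphi_k,$$

with independent uniform signs $\omega_k$. These functions satisfy (A1). Let $k^*=\lceil NV_2\rceil$, and define

$$\Lambda=\sum_i\ell_i\varphi_{k^*}(X_{i2}),\qquad Q=N^{-4}\sum_i\varphi_{k^*}^2(X_{i2}).$$

The second coordinates are uniform and independent of the first. The independent points therefore contribute $O_p(1/N)$ to $\Lambda$, and $Q=O_p\{N^{-4}(L+n/N)\}=O_p(1)$. The variable $K(U)\varphi_{k^*}(V_2)$ has a fixed law and is nonzero with positive probability. Hence, for some $c_1>0$, we have $|\Lambda|\ge c_1$ and $Q\le1/c_1$ with probability at least $c_1$.

Fix such a design, and all signs except $\omega_{k^*}$. The two Gaussian laws of the responses have means at distance $2\gamma Q^{1/2}$, so their total variation distance is bounded away from one. For every response vector, the two oracle contrasts differ by $2\gamma N^{-2}|\Lambda|$. Any estimator thus errs by at least $\gamma c_1N^{-2}$, with average probability bounded away from zero. Averaging over the design and the other signs proves (6.1). □

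*Proof of Theorem 5.* Let $m(\mathbf x)=\gamma x_1$. Under the first law the predictors are i.i.d. uniform. Under the second they follow Example 1, with $L=\lfloor\gamma n^{1/(1+a)}\rfloor$, $\nu_0$ uniform, and $\nu_1$ of density $2x_1$. Both laws belong to $\mathcal P_a$ for large $n$. The event of no episode shows that the laws $Q_0,Q_1$ of the sample satisfy $Q_1\ge Q_0/3$.

By (1.2), the constant $c$ equals $\gamma/2$ under the first law and $\gamma(1/2+\pi/6)$ under the second. The two versions of $m_1$ thus differ by $\gamma\pi/6$. On the same data, so do the two versions of $\tilde m_{{\rm K},1}(x)$, wherever $\mathbf A_x$ is nonsingular. By Lemma A.6, this is the case on all of $[h,1-h]$ with $Q_0$-probability tending to one.

Let $F_j$ be the event that $T$ differs from the $j$th version of $\mu$ by more than $\gamma\pi/13$ on a subset of $[h,1-h]$ of measure at least $1/3$. Then

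$$Q_0(F_0)+3Q_1(F_1)\ge Q_0(F_0\cup F_1)\to1.$$

Since $\pi\asymp n^{-a/(1+a)}$, the theorem follows. □

*Proof of Theorem 6.* Choose positive integers $k_n\to\infty$ with $4^{k_n}r_n\to0$, and set

$$p_k=2^{-k}\big/\max(\{1\}\cup\{n:k_n<k\}).$$

With probability at least $1-2^{-k_n}$, no chain of index $k>k_n$ changes state during the sample. Condition on this event and on the design.

Let $\psi(y)=\exp(2\pi\sqrt{-1}\,2^{k_n}y)$, where $\pi$ now has its usual meaning. Then $\psi(\Theta_i)=\psi(\Theta_1)$ for $1\le i\le n$. With $A_n=\gamma4^{-k_n}$, use the prior

$$m_1=A_n\operatorname{Re}(u\psi),\qquad m_2=A_n\operatorname{Re}(v\psi),\qquad c=0,$$

where $u,v$ are independent and uniform on the unit circle. These functions satisfy (A1). Put $u'=v\psi(\Theta_1)$. Then $u,u'$ are independent and uniform, and

$$m(\mathbf X_i)=A_n\operatorname{Re}\{(u+u')\psi(X_{i1})\}.$$

So $u$ and $u'$ are exchangeable given the data. The event in the theorem therefore has the same probability as the corresponding event for $A_n\operatorname{Re}(u'\psi)$.

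If both events occur, the sinusoid $A_n\operatorname{Re}\{(u-u')\psi\}$ is within $2r_n$ of a constant on a set of measure greater than $1/2$. This forces $|u-u'|\le Cr_n/A_n$, which has probability tending to zero. Each event thus has prior-averaged probability at most $1/2+o(1)$. □
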